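# A Short Proof of the Approximation Guarantee for DPP MAP Inference via Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Gillenwater (2020) select $K$ items under a determinantal point process (DPP) by running the greedy algorithm on top of an approximate maximum inner product search. Their main theorem says that the output has determinant at least $(1-\varepsilon)^K\,\mathrm{OPT}^{1-1/e}$. We give a short, self-contained proof of a slightly stronger bound, using only elementary facts about volume. It applies whenever any $2K-1$ feature vectors have smallest singular value at least $1$, which includes the theorem as its authors later describe it. It also applies whenever any $K$ feature vectors have smallest singular value at least $2$, even though the log-determinant need not be monotone there.

The theorem as printed has the threshold $1$ in place of this $2$, and **we do not prove that version in full**. We show that the key step of the classical submodular argument is false under the printed hypothesis. Under that hypothesis we prove the bound up to a factor $0.6^K$, the bound with exponent $1/2$, and the exact bound when $\mathrm{OPT}\ge e^{8K}$.

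## 1 Introduction

A DPP scores a set of items by the squared volume that their feature vectors span. A recommender system with $K$ slots would like the $K$ items of highest score, a task known as *maximum a posteriori* (MAP) inference. This task is NP-hard (Ko et al., 1995), so the items are usually chosen greedily. Han and Gillenwater (2020) observed that each greedy choice is a maximum inner product search (MIPS). Their Theorem 2 bounds the loss when the searches are only approximate.

The guarantee needs a lower bound on singular values, and the form of this assumption matters. The printed theorem constrains sets of $K$ items. A later paper by the same authors and their collaborators describes the assumption as a bound on the smallest eigenvalue of the whole kernel (Gartrell et al., 2021, Section 4.1). The second form makes the log-determinant monotone. The first does not, and it allows the greedy and optimal sets together to have volume zero.

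In this work, we reduce the guarantee to one volume inequality and a one-line recursion. The search error is absorbed into the starting value of the recursion, so no error terms have to be summed. Under the whole-kernel assumption, the volume inequality also takes one line. Under an assumption on $K$ items only, we prove it by a change of coordinates and Hadamard's inequality, provided the threshold is $2$. Section 4 shows that no smaller threshold suffices for this inequality.

**Related work.** The factor $1-1/e$ and the recursion behind it are due to Nemhauser et al. (1978). Inexact greedy choices are usually handled by a version of their theorem with additive errors (Streeter and Golovin, 2008), which Han et al. (2017) apply to DPPs. Han and Gillenwater (2020) explain the exact-greedy bound by monotone submodularity and defer their proofs to a supplement, which we have not seen.

Ipsen and Saibaba (2026) prove the bound for exact greedy when all singular values of the feature matrix are at least $1$. The closest and shortest earlier proof we know is that of Haddock et al. (2026, Theorem 3.6). It treats exact greedy, checks monotonicity and submodularity on sets of size at most $2K-1$, and then invokes the classical argument.

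Our $2K-1$ case uses the same mechanism. Its only savings are that it imports no result on submodular functions and handles $\varepsilon$ at no extra cost. We know of no earlier proof of the $1-1/e$ bound from a hypothesis on $K$ items alone.

## 2 Preliminaries

We keep the notation of Han and Gillenwater (2020). The items $[N]$ have features $\boldsymbol b_1,\dots,\boldsymbol b_N\in\mathbb R^D$, and $1\le K\le\min(N,D)$. A customization matrix $W\in\mathbb R^{D\times D}$ gives
$$\widehat{\boldsymbol b}_j=W\boldsymbol b_j,\qquad \widehat B=[\widehat{\boldsymbol b}_1,\dots,\widehat{\boldsymbol b}_N],\qquad \widehat L=\widehat B^\top\widehat B .$$
We write $\widehat B_{:S}$ for the columns indexed by $S$, and $\widehat L_S$ for their Gram matrix, with $\det(\widehat L_\emptyset)=1$. The set $Y^*$ maximizes $\det(\widehat L_S)$ subject to $|S|=K$.

### 2.1 Geometric interpretation

Let $h_S(j)$ be the squared distance from $\widehat{\boldsymbol b}_j$ to the column span of $\widehat B_{:S}$, and let $m(S)=\max_j h_S(j)$. Volume is base times height, so
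$$\det(\widehat L_{S\cup\{j\}})=h_S(j)\det(\widehat L_S)\qquad (j\notin S).\tag{1}$$
Distances can only shrink as $S$ grows. Repeated use of Equation 1 therefore gives
$$\det(\widehat L_Z)\le m(S)^{|Z\setminus S|}\det(\widehat L_S)\qquad(S\subseteq Z).\tag{2}$$

We use two other textbook facts. The volume spanned by a list of vectors is at most the product of their lengths (Hadamard's inequality). A linear map between $D$-dimensional Euclidean spaces multiplies $K$-dimensional volume by a factor between the product of its $K$ smallest singular values and the product of its $K$ largest.

### 2.2 Singular values of small sets

Let $\sigma_k$ be the largest number such that $\|\widehat B\boldsymbol x\|\ge\sigma_k\|\boldsymbol x\|$ for all $\boldsymbol x$ with at most $k$ nonzero entries. The printed hypothesis of Han and Gillenwater is $\sigma_K>1$. The whole-kernel hypothesis $\lambda_{\min}(\widehat L)>1$ gives $\sigma_k>1$ for every $k$.

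Suppose $|S|<k$ and $j\notin S$. Write $\widehat{\boldsymbol b}_j=\widehat B_{:S}\boldsymbol\alpha+\boldsymbol r$, with $\boldsymbol r$ orthogonal to the columns of $\widehat B_{:S}$. Then $\boldsymbol r$ is a combination of at most $k$ columns with coefficients $(1,-\boldsymbol\alpha)$, so
$$h_S(j)=\|\boldsymbol r\|^2\ge\sigma_k^2\,(1+\|\boldsymbol\alpha\|^2).\tag{3}$$

## 3 Algorithm

Fix $0\le\varepsilon<1$ and assume $\sigma_K>0$. Given a positive semi-definite query $Q$, a $(1-\varepsilon)$-approximate MIPS structure returns an item $a$ with
$$\langle \boldsymbol b_a\boldsymbol b_a^\top,Q\rangle\ge(1-\varepsilon)\max_j\,\langle \boldsymbol b_j\boldsymbol b_j^\top,Q\rangle .$$
The algorithm of Han and Gillenwater starts from $Y_0=\emptyset$ and $\widehat C=0$, and runs for $K$ rounds. Each round queries $Q=W^\top(I-\widehat C)W$, adds the returned item $a$, and updates
$$\widehat{\boldsymbol d}=(I-\widehat C)\widehat{\boldsymbol b}_a,\qquad \widehat C\leftarrow\widehat C+\widehat{\boldsymbol d}\,\widehat{\boldsymbol d}^\top/\,\widehat{\boldsymbol b}_a^\top\widehat{\boldsymbol d}.$$
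Let $Y_i$ be the set after $i$ rounds, and let $Y=Y_K$.

This update is a Gram–Schmidt step. Indeed, suppose $\widehat C$ is the orthogonal projector onto the column span of $\widehat B_{:Y_i}$. Then $\langle \boldsymbol b_j\boldsymbol b_j^\top,Q\rangle=h_{Y_i}(j)$, and
$$\widehat{\boldsymbol b}_a^\top\widehat{\boldsymbol d}=\|\widehat{\boldsymbol d}\|^2=h_{Y_i}(a)\ge(1-\varepsilon)\,m(Y_i)>0 .$$
So $a$ is a new item, and the updated $\widehat C$ is the projector for $Y_{i+1}$. By Equation 1,
$$\det(\widehat L_{Y_{i+1}})\ge(1-\varepsilon)\,m(Y_i)\det(\widehat L_{Y_i})\qquad(0\le i<K).\tag{4}$$
Everything below holds for any chain of sets that grows one item at a time and satisfies Equation 4.

### 3.1 Approximation guarantee

The bound stated by Han and Gillenwater (2020, Theorem 2) is
$$\det(\widehat L_Y)\ge(1-\varepsilon)^K\det(\widehat L_{Y^*})^{1-1/e}.\tag{5}$$
(We read the exponent $1-1/\epsilon$ in their statement as $1-1/e$, in agreement with their Theorem 1.) Our main result is the following.

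**Theorem 1.** *Assume that (a) $\sigma_{2K-1}\ge1$, or that (b) $\sigma_K\ge2$. Let $\rho=1-(1-1/K)^K$. Then*
$$\det(\widehat L_Y)\ge\Big((1-\varepsilon)^K\det(\widehat L_{Y^*})\Big)^{\rho}.\tag{6}$$
*In particular, Equation 5 holds.*

The theorem rests on one inequality, which says that a set far from optimal has a good item left to add.

**Lemma 1.** *Under (a) or (b), every set $S$ with $|S|<K$ satisfies*
$$\det(\widehat L_{Y^*})\le m(S)^K\det(\widehat L_S).\tag{7}$$

*Proof.* Write $m=m(S)$ and $i=|S|$.

(a) By Equation 3, the factor in Equation 1 is at least $1$ whenever the enlarged set has at most $2K-1$ items. In particular $m\ge1$. With Equation 2, this gives
$$\det(\widehat L_{Y^*})\le\det(\widehat L_{S\cup Y^*})\le m^K\det(\widehat L_S).$$

(b) For $i=0$ the claim is Equation 2, so let $i\ge1$. Add $K-1-i$ items of $Y^*\setminus S$ to $S$. The resulting set $Z$ has $K-1$ items and misses at most $i+1$ items of $Y^*$.

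Let $V$ be the column span of $\widehat B_{:Z}$. For $j\in Y^*$, write $\widehat{\boldsymbol b}_j=\widehat B_{:Z}\boldsymbol\alpha_j+\boldsymbol r_j$ with $\boldsymbol r_j\in V^\perp$, and set
$$\boldsymbol v_j=(2\boldsymbol\alpha_j,\boldsymbol r_j)\in\mathbb R^{K-1}\oplus V^\perp .$$
If $j\in Z$, then $\|\boldsymbol v_j\|^2=4$. Otherwise, Equation 3 gives $\|\boldsymbol v_j\|^2\le2\|\boldsymbol r_j\|^2\le2m$. Equation 3 also gives $m\ge4$. By Hadamard's inequality, the $\boldsymbol v_j$ therefore span squared volume at most $4^{K-1-i}(2m)^{i+1}$.

The map $(\boldsymbol x,\boldsymbol r)\mapsto\frac12\widehat B_{:Z}\boldsymbol x+\boldsymbol r$ sends $\boldsymbol v_j$ to $\widehat{\boldsymbol b}_j$. Its singular values are those of $\frac12\widehat B_{:Z}$ together with ones, so none is below $1$. Hence it multiplies squared volumes by at most the product of all its squared singular values, which is $4^{-(K-1)}\det(\widehat L_Z)$. Using Equation 2 for the second step,
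$$\det(\widehat L_{Y^*})\le4^{-i}(2m)^{i+1}\det(\widehat L_Z)\le2^{1-i}\,m^K\det(\widehat L_S).$$
Since $i\ge1$, Equation 7 follows. $\square$

*Proof of Theorem 1.* Let $\Delta_i=(1-\varepsilon)^K\det(\widehat L_{Y^*})/\det(\widehat L_{Y_i})$. Lemma 1 says that $(1-\varepsilon)\,m(Y_i)\ge\Delta_i^{1/K}$, so Equation 4 gives
$$\Delta_{i+1}\le\Delta_i^{1-1/K}.$$
Thus $\Delta_K\le\Delta_0^{1-\rho}$, and $\det(\widehat L_Y)=\Delta_0/\Delta_K\ge\Delta_0^{\rho}$, which is Equation 6. Equation 5 follows because $1-1/e\le\rho\le1$ and $\det(\widehat L_{Y^*})\ge1$. $\square$

Case (a) contains the whole-kernel form of the theorem. Case (b) can hold even when $D=K$, where every set of more than $K$ items has determinant zero.

### 3.2 The printed hypothesis

Theorem 1 leaves out the instances with $1<\sigma_K<2$ and $\sigma_{2K-1}<1$. For these we have three partial results, which are proved in the supplement.

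**Theorem 2.** *Assume only that $\sigma_K\ge1$. Then:*

1. $\det(\widehat L_Y)\ge\big(0.6\,(1-\varepsilon)\big)^K\det(\widehat L_{Y^*})^{1-1/e}$.
2. $\det(\widehat L_Y)\ge\big((1-\varepsilon)^K\det(\widehat L_{Y^*})\big)^{1/2}$.
3. *If $\det(\widehat L_{Y^*})\ge e^{8K}$, then Equation 5 holds.*

A counterexample to the printed theorem would therefore need $\sigma_K<2$, $\sigma_{2K-1}<1$ and $\det(\widehat L_{Y^*})<e^{8K}$ all at once.

## 4 Examples

Take $K=D=2$, $W=I$, and three items
$$\boldsymbol b_1=(a,0),\qquad \boldsymbol b_2=(x,y),\qquad \boldsymbol b_3=(-x,y),$$
with $a,x,y>0$. The matrix $\widehat L_{\{2,3\}}$ has eigenvalues $2x^2$ and $2y^2$. For $j\in\{2,3\}$ and any $s$,
$$\det(\widehat L_{\{1,j\}}-s^2I)=(a^2-s^2)(y^2-s^2)-s^2x^2.\tag{8}$$
So $\sigma_2>s$ whenever this quantity is positive and $\min(a^2,2x^2,2y^2)>s^2$. For $S=\{1\}$ we have $m(S)=y^2$. Equation 7 therefore fails whenever $4x^2y^2>a^2y^4$.

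**The classical step fails under the printed hypothesis.** Let $(a,x,y)=(5,4,\frac32)$. At $s=1$, Equation 8 has the value $14$, so $\sigma_2>1$. Exact greedy picks item $1$ first, and yet
$$\det(\widehat L_{Y^*})=144>126.5625=m(\{1\})^2\det(\widehat L_{\{1\}}).$$
In logarithms, the best available gain is less than $1/K$ of the remaining gap. This violates the inequality on which the argument of Nemhauser et al. (1978) rests. The example does not refute Equation 5, since greedy attains $56.25>144^{1-1/e}$.

**The constant 2 in Lemma 1 is best possible.** Fix $0<s<c<2$, and let $a=y=t$ and $x=t^2/c$. For large $t$, the quantity in Equation 8 is positive, so $\sigma_2>s$. But $4x^2y^2=4t^6/c^2>t^6=a^2y^4$, so Equation 7 fails for $S=\{1\}$.

## 5 Conclusion

The guarantee for MIPS-based greedy inference follows from one volume inequality and the recursion $\Delta_{i+1}\le\Delta_i^{1-1/K}$. This proves it, in a slightly stronger form, under the whole-kernel hypothesis and under the $K$-item hypothesis with threshold $2$. Whether Equation 5 always holds with threshold $1$ is left open. By Section 4, a proof could not rely on Equation 7 at every step.

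## Supplement: Proof of Theorem 2

Write $m_j=m(Y_{j-1})$ for $1\le j\le K$. Since distances shrink as the set grows, Equations 3 and 4 give
$$m_1\ge\dots\ge m_K\ge1,\qquad \det(\widehat L_Y)\ge(1-\varepsilon)^K\,m_1\cdots m_K.\tag{9}$$

**Part 1.** Replacing $W$ by $2W$ doubles $\sigma_K$ and preserves Equation 4 for the same chain of sets. Theorem 1(b) then gives
$$4^K\det(\widehat L_Y)\ge\big(4^K(1-\varepsilon)^K\det(\widehat L_{Y^*})\big)^\rho .$$
The claim follows because $4^{\rho-1}\ge4^{-1/e}>0.6$.

**Part 2.** We use an exchange argument in the style of Fisher et al. (1978), arranged so that no set has more than $K$ items. Starting from $Z_0=Y^*$, we build sets $Z_i\supseteq Y_i$ of size $K$ such that
$$\det(\widehat L_{Z_i})\le m_{i+1}\det(\widehat L_{Z_{i+1}}).$$
Let $a$ be the item added to $Y_i$. If $a\in Z_i$, take $Z_{i+1}=Z_i$. Otherwise, delete any item of $Z_i\setminus Y_i$ and then insert $a$. The deletion divides the determinant by at most $m_{i+1}$, since the remaining set contains $Y_i$. The insertion multiplies it by at least $1$, by Equation 3.

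Since $Z_K=Y$, Equation 9 gives
$$\det(\widehat L_{Y^*})\le m_1\cdots m_K\det(\widehat L_Y)\le(1-\varepsilon)^{-K}\det(\widehat L_Y)^2 .$$

**Part 3.** We bound the optimum by enclosing all the features in an ellipsoid, a standard device in volume maximization (see Nikolov, 2015). Put
$$g=\frac1K\sum_{j=1}^K\log m_j,\qquad z=\frac1K\log\det(\widehat L_{Y^*})\ge8 .$$
By Equation 9, it suffices to show that $g\ge(1-1/e)z$.

Let $p_0=0$ and $p_j=j/m_j$, which is an increasing sequence. Let $\Pi_j$ be the projector onto the orthogonal complement of the columns of $\widehat B_{:Y_{j-1}}$, and set
$$P=\sum_{j=1}^K(p_j-p_{j-1})\Pi_j .$$
The ranges of the $\Pi_j$ are nested and have codimension $j-1$, so the $K$ smallest eigenvalues of $P$ are $p_1,\dots,p_K$. Using $1-u\le\log(1/u)$ and $m_K\ge1$, every item $l$ satisfies
$$\widehat{\boldsymbol b}_l^\top P\,\widehat{\boldsymbol b}_l\le\sum_{j=1}^K(p_j-p_{j-1})m_j=K+\sum_{j=1}^{K-1}j\Big(1-\frac{m_{j+1}}{m_j}\Big)\le K+\sum_{j=1}^K\log\frac{m_j}{m_K}\le K(1+g).$$
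Applying the two volume facts of Section 2.1 to the vectors $P^{1/2}\widehat{\boldsymbol b}_l$ for $l\in Y^*$, we get
$$p_1\cdots p_K\det(\widehat L_{Y^*})\le K^K(1+g)^K .$$
Since $p_1\cdots p_K=K!\,e^{-Kg}\ge(K/e)^Ke^{-Kg}$, this yields
$$z\le g+1+\log(1+g).$$

If $g<(1-1/e)z$, it would follow that $z/e<1+\log(1+(1-1/e)z)$. At $z=8$, the left side exceeds $2.9$ and the right side is below $2.81$. For $z\ge8$, the left side has slope $1/e$ and the right side has slope below $1/8$. So this inequality is false for all $z\ge8$, and $g\ge(1-1/e)z$. $\square$
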